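# Minimax Sample Complexity of Linear Contextual MDPs with Context-Varying Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual Markov decision process (CMDP), an observed context selects the transitions and rewards of each episode. Deng, Cheng, Zou and Liang (2024) introduced a linear model with known, context-varying features in $\mathbb R^d$ and unknown weights shared by all contexts. Given a finite class $\Psi_1$ containing the transition weights, their algorithm reaches average sub-optimality $\epsilon$ in $\widetilde O(d^3H^4\log|\Psi_1|/\epsilon^2)$ episodes of length $H$. We show that, with $K$ actions, $d\gtrsim\log H$ and small $\epsilon$, the minimax sample complexity of this model is
$$\widetilde\Theta\left(\frac{d\,\min\{d,\log K\}\,H^{7/2}}{\epsilon^2}\right).$$
Our algorithm needs no model class, runs in polynomial time, and allows any state space and any context sequence fixed in advance. The lower bound holds already for i.i.d. contexts with a known distribution and known rewards. The main tool is a least-squares estimator whose weights depend on the next state.

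## 1 Introduction

An agent that serves a new user in every episode faces a family of related environments. Contextual MDPs (Hallak et al., 2015) model this by letting an observed context determine the MDP. Since a context may never recur, the agent must learn each environment from data collected in the others.

Deng et al. (2024) proposed two linear models in which this is possible. In their Model I, the transition kernel is $\langle\phi_h(s,a,w),\mu_h(s')\rangle$, where the known feature depends on the context $w$ and the unknown weight does not. Their Theorem 1 gives sample complexity $\widetilde O(d^3H^4\log|\Psi_1|/\epsilon^2)$. It assumes i.i.d. contexts and a maximum likelihood oracle over a finite class $\Psi_1$ containing $\mu_h$. For a single linear MDP the optimal rate is $d^2H^3/\epsilon^2$ (Zhou et al., 2021; He et al., 2023), so the cost of contexts was left undetermined.

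This paper determines the optimal rate for Model I. Write $d_K=\min\{d,\log_2K\}$. Our contributions are as follows.

**Regression with next-state weights.** The usual variance weighting gives each sample one weight, tuned to one value function. In a CMDP the same sample must serve the value functions of all contexts. We use a separate weighted Gram matrix for each next state, and show that the cumulative error is then controlled by on-policy fourth moments.

**Upper bound without a model class.** We give a polynomial-time algorithm with regret $\widetilde O(\sqrt{d\,d_KH^{7/2}N}+\mathrm{poly}(d,H))$ over $N$ episodes, for every fixed context sequence. When $K$ is polynomial in $d$ and $H$, this improves the leading term of the earlier sample complexity by at least $d^2\sqrt H$, up to logarithms.

**Matching lower bound.** Every algorithm needs $\Omega(d\,d_KH^{7/2}/\epsilon^2)$ episodes. For large action sets, Model I is therefore harder than a single linear MDP by a factor of $\sqrt H$.

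## 2 Related Work

**Contextual MDPs.** The closest work is Deng et al. (2024). Amani et al. (2022) obtained the rate $d^3H^4/\epsilon^2$ when only rewards depend on the context. Foster et al. (2021), Qian et al. (2024) and Levy et al. (2026) study CMDPs with a realizable model class. Their bounds grow with its log-cardinality, and the last two concern finite state spaces. Chen and Zhang (2026) show that stochastic context-dependent action sets leave the tabular exponent $H^3$ unchanged.

**Contextual bandits.** For linear bandits with $K$ actions, Auer (2002) and Chu et al. (2011) obtain regret $\widetilde O(\sqrt{dN})$ by sorting rounds into levels whose data are conditionally independent. Our levels follow this idea. In an MDP the features visited at one step are outcomes of the previous step, so a further separation of the data is needed within each level.

**Linear MDPs.** Jin et al. (2020) proved the rate $d^3H^4/\epsilon^2$, and Zanette et al. (2020) proved $d^2H^4/\epsilon^2$. Variance-weighted regression gives $d^2H^3/\epsilon^2$ up to lower-order terms (He et al., 2023; Agarwal et al., 2023). These results do not apply to Model I with the context appended to the state, because the resulting kernel need not have rank $d$.

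**Techniques we borrow.** Our initial level is the reward-free exploration of Wang et al. (2020). We also use total variance bounds (Azar et al., 2017), reference value functions (Zhang et al., 2020), upper and lower value certificates (Dann et al., 2019), down-weighting of uncertain samples (He et al., 2022), and rare switching (Abbasi-Yadkori et al., 2011). The lower bound builds on the chain of hypercube bandits of Zhou et al. (2021).

## 3 Preliminaries and Problem Formulation

**Notation.** Let $[H]=\{1,\dots,H\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. We write $[t]_a^b$ for the projection of $t$ onto $[a,b]$. The letter $C$ denotes absolute constants that may change from line to line. All maps are assumed measurable.

### 3.1 Contextual MDPs

There is a state space $\mathcal S$, a context space $\mathcal W$, and a set of $K\ge2$ actions. In episode $n$ the agent observes $w_n$, selects a policy $\pi^n_{w_n}$, and acts for $H$ steps from a fixed state $s_1$. At step $h$ it receives the deterministic reward $r_h(s,a,w_n)\in[0,1]$ and moves according to $P_h(\cdot\mid s,a,w_n)$.

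Let $\mathrm{Gap}_w(\pi)$ be the optimal value in context $w$ minus the value of $\pi$. The regret is
$$\mathrm{Reg}(N)=\sum_{n=1}^N\mathrm{Gap}_{w_n}(\pi^n_{w_n}).$$
The sequence $w_1,\dots,w_N$ is arbitrary, fixed in advance, and revealed one term at a time. For contexts drawn i.i.d. from $q$, we also use the criterion of Deng et al. (2024), the *average sub-optimality gap*
$$\frac1N\sum_{n=1}^N\mathbb E_{w\sim q}\,\mathrm{Gap}_w(\pi^n_w).$$
Here $\pi^n_w$ is the policy the agent would select if it observed $w$ in episode $n$.

### 3.2 The Linear Function Approximation Model

**Definition 1 (Model I of Deng et al., 2024).** There are known maps $\phi_h,\psi_h$ into the unit ball of $\mathbb R^d$, unknown $\mathbb R^d$-valued measures $\mu_h$, and unknown vectors $\eta_h$ such that
$$P_h(\cdot\mid s,a,w)=\langle\phi_h(s,a,w),\mu_h(\cdot)\rangle,\qquad r_h(s,a,w)=\langle\psi_h(s,a,w),\eta_h\rangle.$$
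They satisfy $\|\eta_h\|\le\sqrt d$ and $\|\int f\,d\mu_h\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$.

We make two reductions for the upper bound.

1. We use the single feature $x=(\phi,\psi)/\sqrt2$ for both transitions and rewards. This doubles $d$ and preserves the normalization.
2. At each $(h,s,w)$ we keep a greedily chosen maximal set of actions whose features are $1/N$-separated. At most $(3N)^d$ actions remain. Since $Q_h^*$ is $H\sqrt d$-Lipschitz in $x$, this adds at most $H^2\sqrt d$ to the regret. We may thus assume $K\le(3N)^d$.

A *query* is a tuple $z=(n,h,s,a)$, with feature $x=x(z)$ and reward $r(z)$ in context $w_n$. We write $Pf(z)$ for the expectation of $f$ at the next state, and $\mathcal Tf(z)=r(z)+Pf(z)$. Value functions always refer to the episode of the query, and we suppress the index $n$.

## 4 Upper Bound for Varying Representations

**Technical Challenge:** The law of total variance says that the value function of a context has small variance along trajectories *of that context*. It says nothing about the same function on data from other contexts, which may be all the data available. In addition, confidence intervals that avoid a factor $\sqrt d$ require outcomes that are independent of the design. The estimator below addresses the first difficulty, and the organization of the data addresses the second.

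### 4.1 Algorithm

Let $\iota=c_0\log(2dHN/\delta)$, where $c_0$ is a sufficiently large absolute constant. Set
$$L=\iota+\log K,\quad G=10d^2H^2,\quad W=11d^2\sqrt H,\quad \lambda=\frac1{d^3H^2},\quad\tau=\frac1{2dH},$$
$$J=\lceil100dHW\iota\rceil+1,\quad p=\frac1{4J},\quad\kappa=\frac p{dW^4L\iota},\quad\ell_{\max}=\lceil\log_2 2N\rceil.$$
Each episode is played at one of the levels $0,1,\dots,\ell_{\max}$.

**Coarse estimates.** For a query $z$, let $(x_i,r_i,s_i')$ be the step-$h$ data of the episodes before $n$ played at level 0. Put $\Lambda^0=I+\sum_ix_ix_i^\top$ and
$$\hat Pf(z)=x^\top(\Lambda^0)^{-1}\sum_ix_if(s_i'),\quad \hat r(z)=x^\top(\Lambda^0)^{-1}\sum_ix_ir_i,\quad c(z)=d\iota\|x\|_{(\Lambda^0)^{-1}}.$$
Starting from $U_{H+1}=\Gamma_{H+1}=0$, define a reference value and its error bound:
$$U_h(s)=\max_a\big[\hat r+\hat PU_{h+1}-Hc\big]_0^H,\qquad\Gamma_h(s)=\max_a\big[\hat P\Gamma_{h+1}+3Hc\big]_0^H.\tag{1}$$
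The weights $\omega$ are given by
$$g(z,s')=\big(U_{h+1}(s')-U_h(s)\big)^2+\big(1+2d\,\Gamma_{h+1}(s')\big)^2,$$
$$\sigma(z)^4=\Big[\hat P[g(z,\cdot)^2](z)+G^2c(z)\Big]_{H^3}^{G^2},\qquad\omega(z,s')=1+\frac{g(z,s')}{\sigma(z)^2}.\tag{2}$$
Note that $g\le G$, $1\le\sigma^2\le G$ and $1\le\omega\le W$.

**Estimation of transition kernel and reward.** Let $D=\{(z_i,r_i,s_i',u_i)\}$ be step-$h$ data with sample weights $u_i>0$, and write $x_i=x(z_i)$. Define
$$\Lambda_D=\lambda I+\sum_iu_ix_ix_i^\top,\qquad\Sigma_D(s')=\lambda I+\sum_iu_i\,\omega(z_i,s')\,x_ix_i^\top,$$
$$k_i(z,s')=\omega(z_i,s')\,x^\top\Sigma_D(s')^{-1}x_i.$$
Our estimate of $\mathcal Tf(z)$ and its variance proxy are
$$\mathcal T_Df(z)=x^\top\Lambda_D^{-1}\sum_iu_ix_ir_i+U_h(s)+\sum_iu_ik_i(z,s_i')\big(f(s_i')-U_h(s)\big),$$
$$v_D(z)=\|x\|^2_{\Lambda_D^{-1}}+\sum_iu_i\,\omega(z,s_i')\,k_i(z,s_i')^2.$$
When $D$ is a set of whole episodes, these formulas use its step-$h$ data.

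**Design of UCB bonus terms.** Each level $\ell\ge1$ stores episodes in a *pool* and works in *phases*. At the start of a phase it copies the pool into a *snapshot* $D_\ell$. It then selects each of these episodes independently with probability $p$. The selected episodes, with weights divided by $p$, form the *probe* $D'_\ell$. They leave the pool but remain in the current snapshot.

Level $\ell$ consults its probe, while its snapshot is used only by level $\ell+1$. The bonus and the exploration reward are
$$b_\ell(z)=\sigma(z)\sqrt{\iota L\,v_{D'_\ell}(z)},\qquad e_\ell(z)=\min\{\tau,12\,b_\ell(z)\}.$$
The probe lets the level predict the accuracy of its snapshot without reading the remaining data.

**Planning and exploration.** Level $\ell$ uses the backups
$$\mathcal T^+f=\min\{\mathcal T_{D'_\ell}f+b_\ell/\sqrt p,\ \mathcal T_{D_{\ell-1}}f+b_{\ell-1}\},$$
$$\mathcal T^-f=\max\{\mathcal T_{D'_\ell}f-b_\ell/\sqrt p,\ \mathcal T_{D_{\ell-1}}f-b_{\ell-1}\},$$
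with the second entries omitted when $\ell=1$. Let $\bar U_h=U_h+\Gamma_h+1/(2d)$ and $V^\pm_{H+1}=0$. The level computes
$$V_h^+(s)=\Big[\max_a\big(e_\ell+\mathcal T^+V^+_{h+1}\big)+\tfrac1N\Big]_{U_h(s)}^{\bar U_h(s)},\qquad V_h^-(s)=\Big[\max_a\mathcal T^-V^-_{h+1}-\tfrac1N\Big]_{U_h(s)}^{\bar U_h(s)}.\tag{3}$$

**Algorithm 1.** Every level $\ell\ge1$ starts with an empty pool, snapshot and probe, and a counter equal to zero. For $n=1,\dots,N$:

1. Observe $w_n$ and compute (1) and (2). If $\Gamma_1(s_1)>d^{-4}$, play the maximizing actions in the recursion for $\Gamma$, add the episode to level 0, and go to the next episode.
2. Otherwise let $\ell$ be the first level with $V_1^+(s_1)-V_1^-(s_1)>2^{-\ell}$, or $\ell_{\max}$ if there is none. Play the maximizing actions in that level's recursion for $V^+$.
3. For the observed features $x_{n,h}$, set
$$u_{n,h}=\min\Big\{1,\ \kappa\big/\|x_{n,h}\|^2_{\Lambda_{D'_\ell}^{-1}}\Big\},\qquad\zeta_n=\max_hu_{n,h}\|x_{n,h}\|^2_{\Lambda_{D'_\ell}^{-1}}.$$
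4. Toss a fair coin. On heads, put the episode and its weights in the pool of level $\ell$. On tails, call it a *pilot* and add $\zeta_n$ to that level's counter.
5. If the counter is at least $1/(10W)$, reset it and start a new phase of level $\ell$.

All value functions have $O(d^2)$ parameters (Lemma 2) and are evaluated only at observed states. The algorithm therefore uses $\mathrm{poly}(d,H,K,N)$ arithmetic operations and feature evaluations.

### 4.2 Theoretical Analysis

The following theorem is proved in Appendix A.

**Theorem 1.** *Consider a CMDP as in Definition 1, any fixed context sequence, and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(N)\le C\iota^{5/2}\sqrt{d\,d_KH^{7/2}N}+Cd^{14}H^{11/2}\iota^5.$$
*For i.i.d. contexts, the same bound divided by $N$ holds for the average sub-optimality gap. This gap is at most $\epsilon$ after*
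$$\widetilde O\left(\frac{d\,d_KH^{7/2}}{\epsilon^2}+\frac{d^{14}H^{11/2}}{\epsilon}\right)$$
*episodes.*

Compared with Theorem 1 of Deng et al. (2024): **(i)** the model class and its oracle are removed; **(ii)** the leading factor $d^3H^4$ becomes $d\,d_KH^{7/2}$; **(iii)** the contexts need not be i.i.d.

The additive term is large, and we have not optimized it. The first term dominates when $\epsilon\le d^{-13}H^{-2}$. For larger $\epsilon$, a direct adaptation of Zanette et al. (2020) already improves the earlier bound, although it is not computationally efficient. Its proof is in Appendix C.

**Proposition 1.** *In the setting of Theorem 1, there is an algorithm with $\mathrm{Reg}(N)\le CdH^2\iota^{3/2}\sqrt N$ with probability at least $1-\delta$.*

## 5 Lower Bound for Varying Representations

**Technical Challenge:** For errors to accumulate over $H$ steps, the probability of a costly failure must be of order $1/H$ at each step. Such rare events are informative, which limits a single MDP to the exponent $H^3$. We give each of $m$ context types its own failure state, rare under that type and harmless under the others. A perturbation of size $\Delta$ then yields information of order $\Delta^2(H/m+m)$ per episode, which is smallest at $m=\sqrt H$. This must be arranged using only $O(\log H)$ extra dimensions.

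### 5.1 Construction

Let $H\ge4$ and
$$m=\lfloor\sqrt H\rfloor,\quad k=\lceil8\log m\rceil,\quad b=\min\{\lfloor\log_2K\rfloor,\lfloor d/2\rfloor\},\quad M=\lfloor d/(2b)\rfloor.$$
Choose unit vectors $v_1,\dots,v_m\in\mathbb R^k$ with pairwise inner products at most $1/2$. They can be chosen greedily: by Hoeffding's inequality, a random normalized sign vector violates any one constraint with probability at most $e^{-k/8}\le1/m$.

Contexts $(t,i)$ are uniform on $[m]\times[M]$. Actions are vectors in $\{\pm1\}^b$, duplicated if necessary to make $K$. The states are $0,1,\dots,m,\bot$, and $s_1=0$.

In context $(t,i)$, the states $t$ and $\bot$ are *dead*: they give reward 0 and lead to $\bot$. All other states are *alive* and give reward 1. From an alive state the process moves to $j\in[m]$ with probability
$$P_h(j\mid s,a,(t,i))=\frac1{4H}+\frac{1-\langle v_t,v_j\rangle}{8m}-\Delta\langle a,\theta_{h,j,i}\rangle,\qquad\Delta=\frac1{33}\sqrt{\frac M{N\sqrt H}},\tag{4}$$
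and to state 0 otherwise. The unknown parameters are the vectors $\theta_{h,j,i}\in\{\pm1\}^b$.

### 5.2 Theoretical Analysis

**Theorem 2.** *There are absolute constants $c_1,C>0$ with the following property. Let $H\ge4$, $K\ge2$, $d\ge C\log H$ and $N\ge d\,d_KH^{3/2}$. The instances above satisfy Definition 1, and their weights $\mu_h$ lie in a known class $\Psi_1$ with $\log_2|\Psi_1|\le d\sqrt H$. Suppose an agent interacts for at most $N$ episodes and returns a mixture $\hat\pi$ of context-dependent policies. On some instance, with probability at least $1/64$,*
$$\mathbb E_{w\sim q}\,\mathrm{Gap}_w(\hat\pi_w)\ge c_1\sqrt{d\,d_KH^{7/2}/N}.$$

The proof is in Appendix B. Taking $\hat\pi$ uniform over $\pi^1,\dots,\pi^N$ gives the same bound for the average sub-optimality gap. Hence the leading term of Theorem 1 is optimal in $d,H,K$ and $\epsilon$, up to logarithms.

Deng et al. (2024) noted that their rate equals that of LSVI-UCB for a single MDP. Theorem 2 shows that the optimal rates differ. For $K\ge2^d$ they are $d^2H^{7/2}/\epsilon^2$ with contexts and $d^2H^3/\epsilon^2$ without.

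## 6 Conclusion

We determined the minimax sample complexity of linear CMDPs with context-varying representations at small accuracy, and attained it in polynomial time without a model class. The optimal lower-order term remains open, as does the optimal rate when a model class with $\log|\Psi_1|\ll d\sqrt H$ is given. We have not treated Model II of Deng et al. (2024), in which the weights vary with the context.

# Appendix

**Notation.** A quantity is *moderate* if it is bounded by a fixed polynomial in $d,H,N,\iota,1/\delta$. All parameters of the algorithm and their reciprocals are moderate. The constants $C$ do not depend on $c_0$. We take $c_0$ large enough that $C\le\sqrt\iota$ and $C\log Q\le\iota$ for each constant $C$ and each moderate $Q$ appearing below. Lemmas 8–11 are standard tools collected in Appendix D.

## A Proof of Theorem 1

### A.1 Supporting Lemmas

**Lemma 1 (Coarse estimates).** *With probability at least $1-\delta/4$:*

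*(a) In every episode, $U_h\le V_h^*\le U_h+\Gamma_h$, and $P[\omega(z,\cdot)^2](z)\le4$ for all queries.*

*(b) In every episode not played at level 0, every policy satisfies $\mathbb E^\pi\sum_h\sigma(z_h)^2\le CH^{5/2}$.*

*(c) At most $Cd^{11}H^4\iota^3$ episodes are played at level 0.*

*Proof.* Fix $n$ and $h$. Both $U_{h+1}$ and $\Gamma_{h+1}$ have the form $\max_a[\langle x,\theta\rangle\pm\|x\|_A]_0^H$, with features from context $w_n$ and moderate $\|\theta\|,\|A\|$. The function $g(z,\cdot)$ has one further parameter, $U_h(s)\in[0,H]$. We have
$$\big|\|x\|_A-\|x\|_{A'}\big|\le\|x\|\,\|A-A'\|^{1/2}.\tag{5}$$
Discretizing the $O(d^2)$ parameters shows that $U_{h+1}/H$, $\Gamma_{h+1}/H$ and $g(z,\cdot)^2/G^2$ lie in a class of $[0,1]$-valued functions with a $1/N$-net of size $e^{d^2\iota}$. The class is deterministic because $w_n$ is fixed.

Apply Lemma 9 to the level-0 data, and take a union bound over $n,h$. The ridge bias is at most $\sqrt d\|x\|_{(\Lambda^0)^{-1}}$. Thus $|\hat Pf-Pf|\le c/2$ for all $f$ in the class, and $|\hat r-r|\le c/2$.

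(a) Backward induction gives $U_h\le V_h^*$. For every action,
$$\Gamma_h(s)\ge\min\{H,\ P\Gamma_{h+1}(z)+2Hc(z)\}.\tag{6}$$
At an optimal action, $V_h^*(s)-U_h(s)\le\min\{H,P(V^*_{h+1}-U_{h+1})(z)+2Hc(z)\}$. A second induction gives $V_h^*-U_h\le\Gamma_h$. By (2),
$$Pg^2\le\sigma^4\le H^3+Pg^2+2G^2\min\{1,c\}.\tag{7}$$
Minkowski's inequality now gives $P\omega^2\le4$.

(b) By (6), $P\Gamma_{h+1}(z)\le\Gamma_h(s)$ and $H\min\{1,c(z)\}\le\Gamma_h(s)$. Since $\Gamma_1(s_1)\le d^{-4}$, every policy satisfies
$$\mathbb E^\pi\Gamma_h(s_h)\le d^{-4},\qquad\mathbb E^\pi\sum_h\min\{1,c(z_h)\}\le d^{-4}.$$
Write $Y_h=V_h^*(s_h)$. This is a supermartingale with values in $[0,H]$ and $Y_{H+1}=0$. Hence
$$\mathbb E^\pi\sum_h(Y_{h+1}-Y_h)^2=-Y_1^2+2\,\mathbb E^\pi\sum_hY_h\big(Y_h-PV^*_{h+1}(z_h)\big)\le2H^2.$$
By (a),
$$g(z_h,s_{h+1})^2\le C\big(H^2(Y_{h+1}-Y_h)^2+1+H^3\Gamma_h(s_h)+d^4H^3\Gamma_{h+1}(s_{h+1})\big).$$
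Together with (7), these bounds give $\mathbb E^\pi\sum_h\sigma^4\le CH^4$. Cauchy–Schwarz proves (b).

(c) In an episode played at level 0,
$$d^{-4}<\Gamma_1(s_1)\le4H\,\mathbb E^\pi\sum_h\min\{1,c(z_h)\}.$$
Sum over the $N_0$ such episodes. Lemma 8 and the potential bound in Lemma 9 give $N_0d^{-4}\le CH^2(d\iota\sqrt{N_0d\iota}+\iota)$, which implies (c). ∎

**Lemma 2 (Value class).** *For each $n,h$ there is a class $\mathcal F_{n,h}$, determined by level 0, that contains every $V_h^\pm$ computed in episode $n$. Its members satisfy $U_h\le f\le\bar U_h$. It contains a $p/(WN)$-net in the supremum norm of size at most $e^{d^2\iota}$.*

*Proof.* Take $\mathcal F_{n,H+1}=\{0\}$. For $h\le H$, let $\tilde x=(x,\,U_h(s)x,\,\sigma(z)x)\in\mathbb R^{3d}$. For any data $D$ and function $f$, the quantity $\mathcal T_Df(z)-U_h(s)$ is linear in $\tilde x$. Since $\sigma^2\omega=\sigma^2+g$, the quantity $\sigma^2v_D$ is a sum of squares of linear forms in $\tilde x$. Each bonus therefore has the form $\|\tilde x\|_A$.

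All these coefficients are moderate, because $\Sigma_D(s')\succeq\Lambda_D\succeq\lambda I$, $u_i\le1/p$ and $0\le V^\pm\le3H$. Let $\mathcal F_{n,h}$ consist of the functions (3) as the two linear forms and two matrices range over these bounds. Maxima, minima and projections are 1-Lipschitz, so (5) gives the net. ∎

In the next two lemmas, the level-0 functions are fixed and $D$ has at most $N$ points. Write $\rho=\|x\|_{\Lambda_D^{-1}}$ and $\rho_i=\|x_i\|_{\Lambda_D^{-1}}$. Since $\Sigma_D(s')\succeq\Lambda_D$,
$$|k_i(z,s')|\le W\rho\rho_i.\tag{8}$$

**Lemma 3 (Confidence bound).** *Let $\alpha\in\{p,1\}$. Suppose the pairs $(z_i,u_i)$ are fixed, with $u_i\le1/\alpha$ and $u_i\rho_i^2\le8\kappa/\alpha$. Suppose the $s_i'\sim P(\cdot\mid z_i)$ are independent. For each fixed query $z$, with probability at least $1-8e^{-L}$,*
$$|\mathcal T_Df(z)-\mathcal Tf(z)|\le C\sigma(z)\sqrt{L\,v_D(z)/\alpha}\qquad\text{for all }f\in\mathcal F_{n,h+1}.$$

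*Proof.* The error of the reward term is $|\lambda x^\top\Lambda_D^{-1}\eta_h|\le\sqrt{\lambda d}\,\rho\le\rho$. For bounded $F$, let $X_i=u_ik_i(z,s_i')F(s_i')$ and $\xi(F)=\sum_i(X_i-\mathbb EX_i)$.

*Bias.* Since $P(ds'\mid z_i)=x_i^\top\mu_h(ds')$,
$$\sum_i\mathbb EX_i=\int F(s')\,x^\top\Sigma_D(s')^{-1}\big(\Sigma_D(s')-\lambda I\big)\mu_h(ds')=PF(z)-\lambda\int F(s')\,x^\top\Sigma_D(s')^{-1}\mu_h(ds').$$
Each coordinate of $\mu_h$ has total variation at most $2\sqrt d$, and $\|\Sigma_D(s')^{-1}x\|\le\rho/\sqrt\lambda$. The last term therefore has size at most $2d^{3/2}\sqrt\lambda\,\|F\|_\infty\rho$. For $F=f-U_h(s)$ this is at most $6\rho$.

*Noise for one function.* Suppose $F^2\le g(z,\cdot)$, so that $F^2\le\sigma^2\omega(z,\cdot)$. The definition of $v_D$ and (8) give
$$\sum_iX_i^2\le\sigma^2v_D/\alpha,\qquad|X_i|\le W^{3/2}\sigma\rho\sqrt{8\kappa}/\alpha.$$
For $1\le y\le4d^2L$ we have $8\kappa W^3y/\alpha\le1$. Since $\rho^2\le v_D$, Lemma 8 gives, with probability at least $1-4e^{-y}$,
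$$|\xi(F)|\le C\sigma\sqrt{y\,v_D/\alpha}.\tag{9}$$

*Uniformity.* Write
$$f-U_h(s)=F_0+\frac{F_f}{2d},\qquad F_0=U_{h+1}-U_h(s),\qquad F_f=2d(f-U_{h+1}).$$
Both $F_0^2$ and $F_f^2$ are at most $g(z,\cdot)$. Apply (9) to $F_0$ with $y=L$. Apply it to $F_f$ with $y=4d^2L$, for every $f$ in the net of Lemma 2. The total failure probability is at most $8e^{-L}$, and the division by $2d$ cancels the larger value of $y$.

Finally, (8) gives $|\xi(F)|\le2WN\rho\|F\|_\infty/p$ for every $F$. Passing from the net to the class thus costs at most $2\rho$. All multiples of $\rho$ are absorbed because $\sigma\ge1$. ∎

Call $D$ *regular* if $u_i\le1$ and $u_i\rho_i^2\le4\kappa$ for all $i$.

**Lemma 4 (The probe predicts the snapshot).** *Let $D$ be fixed and regular, let $D'$ be its random probe, and put $\gamma=1/(12\sqrt{dW^3})$.*

*(a) With probability at least $1-2d(N+1)e^{-L}$, we have $(1-\gamma)\Lambda_D\preceq\Lambda_{D'}\preceq(1+\gamma)\Lambda_D$, and the same comparison holds between $\Sigma_D(s_i')$ and $\Sigma_{D'}(s_i')$ for all $i\in D$.*

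*(b) For each fixed $z$, the probability that (a) holds but $v_{D'}(z)\notin[v_D(z)/4,\,4v_D(z)]$ is at most $2e^{-L}$.*

*Proof.* (a) Let $\Sigma$ be one of these matrices for $D$, and $\Sigma'$ its counterpart for $D'$. Then $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ is a sum of independent centered matrices. Their norms and their total variance are at most $4W\kappa/p=4/(dW^3L\iota)$. Lemma 10 and a union bound prove (a).

(b) Let $k_i$ and $k_i'$ be the kernels of $D$ and $D'$ at $(z,s_i')$, and let $\omega_i=\omega(z,s_i')$. Define
$$A=\sum_{i\in D}u_i\omega_ik_i^2,\qquad A'=\sum_{i\in D'}\frac{u_i}p\omega_ik_i^2,\qquad A''=\sum_{i\in D'}\frac{u_i}p\omega_i(k_i')^2.$$
We have $\mathbb EA'=A$. By (8), each term of $A'$ is at most $4W^3\kappa\rho^2/p\le\rho^2/(8L)$. By Lemma 8, with probability at least $1-2e^{-L}$,
$$A'\le2A+\rho^2/8,\qquad A\le2A'+\rho^2/4.$$
On the event (a), $|k_i'-k_i|\le2\gamma W\rho\rho_i$ and $\sum_{i\in D'}(u_i/p)\rho_i^2\le\operatorname{tr}(\Lambda_D^{-1}\Lambda_{D'})\le2d$. The triangle inequality gives
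$$\big(\sqrt{A''}-\sqrt{A'}\big)^2\le8d\gamma^2W^3\rho^2\le\rho^2/16.$$
Hence $A''\le4A+\rho^2/2$ and $A\le4A''+\rho^2/2$. The claim follows since $\rho^2/2\le\|x\|^2_{\Lambda_{D'}^{-1}}\le2\rho^2$. ∎

We now apply these lemmas to the adaptively collected data.

**Lemma 5 (Validity of the bonuses).** *With probability at least $1-\delta/4$, Lemma 4(a) holds for every regular snapshot, and there are exceptional sets $\mathcal B_{n,h}\subseteq\mathcal S$ with the following properties.*

*(a) We have $s_1\notin\mathcal B_{n,1}$, $\mathcal B_{n,H+1}=\emptyset$, and $P(\mathcal B_{n,h+1}\mid z)\le1/(12HN)$ for every query $z=(n,h,s,a)$.*

*(b) Let $D$ be a regular snapshot with probe $D'$ and bonus $b$. If $s\notin\mathcal B_{n,h}$, then for all actions and all $f\in\mathcal F_{n,h+1}$,*
$$|\mathcal T_Df-\mathcal Tf|\le b,\qquad|\mathcal T_{D'}f-\mathcal Tf|\le b/\sqrt p,\qquad b\le2\sigma\sqrt{\iota Lv_D}.$$

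*Proof.* Draw all randomness in advance. For each episode and level, draw an independent seed that turns a policy into a trajectory, a pilot coin, and one probe coin for each phase. The behavior of levels below $\ell$ depends only on their own seeds and coins. In particular, these determine $U,\Gamma,\sigma$ and $\mathcal F_{n,h}$ for all episodes, and determine which episodes reach level $\ell$.

Fix a level $\ell\ge1$ and a phase $j$, with snapshot $D$ and probe $D'$. Neither $D$ nor the level-0 functions depend on the probe coins of this phase. Lemma 4 therefore applies conditionally whenever $D$ is regular.

For Lemma 3, condition on the lower levels and on all coins. Before phase $j$, the decisions of level $\ell$ read only the seeds of its pilots and of its earlier probes. Which seed is read next depends only on those already read. Conditionally on the seeds read, the unread seeds remain independent with their original laws. The membership of $D$ and $D'$, the policies of their episodes, and the rules assigning their weights are then fixed, and all their seeds are unread. Condition further on their step-$h$ queries. This fixes the weights, and by the Markov property the next states are independent with laws $P(\cdot\mid z_i)$.

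So Lemma 3 applies to $D$ with $\alpha=1$ and to $D'$ with $\alpha=p$, whenever its conditions on the weights hold. They hold if $D$ is regular and Lemma 4(a) holds.

For $h\le H$, let $\mathcal B_{n,h}$ be the set of states at which, for some action, level and phase, a failure event of Lemma 3 or Lemma 4(b) occurs. A fixed state lies in this set with probability at most
$$CK\ell_{\max}(N+1)e^{-L}\le e^{-0.9\iota}.$$
Let $\nu_h$ be the measures of Lemma 11, with $\nu_1$ the point mass at $s_1$. By Fubini's theorem and Markov's inequality, $\nu_h(\mathcal B_{n,h})\le e^{-\iota/2}$ for all $n,h$, except with probability $NHe^{-0.4\iota}$. Lemma 11 then gives (a). A union bound gives Lemma 4(a) for all regular snapshots. Part (b) follows from Lemmas 3 and 4(b), with $\sqrt\iota$ absorbing the constants. ∎

The next lemma is the central step. It shows that next-state weights make the variances telescope, even though the value function changes with the context.

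**Lemma 6 (Potential bound).** *On the events of Lemmas 1 and 5, and outside a further event of probability $\delta/4$, all snapshots are regular. Moreover, for each level and step,*
$$\sum_nu_n\,v_{D(n)}(z_n)\le Cd\iota,\qquad\#\{n:u_n<1\}\le2d\iota/\kappa.$$
*Here $n$ ranges over the episodes ever placed in that level's pool, and $D(n)$ is the level's snapshot when $n$ was played.*

*Proof.* Fix a level. Within this proof, subscripts denote phases: $D_j$ is the snapshot, $D_j'$ the probe, and $E_j$ the set of episodes pooled during phase $j$. Thus $D_{j+1}=(D_j\setminus D_j')\cup E_j$, and we use this formula after the last phase as well. Abbreviate $\Lambda_j=\Lambda_{D_j}$, $\Lambda_j'=\Lambda_{D_j'}$ and $\Sigma_j=\Sigma_{D_j}$. At step $h$, put
$$t_{j,h}=\sum_{n\in E_j}u_n\|x_n\|^2_{\Lambda_j^{-1}},\qquad A_j(s')=\sum_{n\in E_j}u_n\omega(z_n,s')x_nx_n^\top.$$
Let $\beta_j=(1-2p)^{1-j}$, which lies in $[1,2]$ for $j\le J+1$.

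*Regularity.* Suppose $D_j$ is regular. By Lemma 4(a), removing the probe subtracts at most $2p\Lambda_j$ from $\Lambda_j$, and at most $2p\Sigma_j(s_i')$ from $\Sigma_j(s_i')$ for each $i\in D_j$. Therefore
$$\beta_{j+1}\Lambda_{j+1}\succeq\beta_j\Lambda_j+\sum_{n\in E_j}u_nx_nx_n^\top,\qquad\beta_{j+1}\Sigma_{j+1}(s_i')\succeq\beta_j\Sigma_j(s_i')+A_j(s_i').\tag{10}$$
A point $n\in E_j$ has $u_n\|x_n\|^2_{\Lambda_j^{-1}}\le2u_n\|x_n\|^2_{(\Lambda_j')^{-1}}\le2\kappa$. By (10), this quantity at most doubles in later phases up to $J+1$. Since $D_1$ is empty, induction shows that all snapshots up to that phase are regular.

*Number of phases.* Let $S_j$ and $S_j'$ be the sums of $\zeta_n$ over the pooled and the pilot episodes of phase $j$. Their increments lie in $[0,\kappa]$ and have the same conditional means. By Lemma 8 and a union bound,
$$S_j\le4S_j'+5\kappa\iota,\qquad S_j'\le4S_j+5\kappa\iota.$$
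We have $\kappa\iota\le1/(1000W)$ and $S_j'\le1/(10W)+\kappa$. Thus $S_j\le1/(2W)$, and in a completed phase $S_j\ge1/(50W)$. By Lemma 4(a), for $j\le J$,
$$t_{j,h}\le\frac1W,\qquad\text{and}\qquad\sum_ht_{j,h}\ge\frac1{100W}\ \text{ if phase $j$ is completed}.$$
By (10), $\log\det(\beta_j\Lambda_j)$ increases in phase $j$ by at least $\log(1+t_{j,h}/2)\ge t_{j,h}/4$. Hence
$$\sum_{j\le J}t_{j,h}\le4d\log(2+2N/\lambda)\le d\iota.\tag{11}$$
Since $J>100dHW\iota$, phase $J$ is never completed, and all snapshots are regular. A point with $u_n<1$ contributes at least $\kappa/2$ to (11). This proves the counting bound.

*Telescoping.* Exchanging the order of summation in the definition of $v_{D_j}$ gives
$$\sum_{n\in E_j}u_nv_{D_j}(z_n)=t_{j,h}+\sum_{i\in D_j}u_i\,\omega(z_i,s_i')^2\;x_i^\top\big(\Sigma_j^{-1}A_j\Sigma_j^{-1}\big)(s_i')\,x_i.\tag{12}$$
For $0\preceq A\preceq\Sigma$ we have $\Sigma^{-1}A\Sigma^{-1}\preceq2(\Sigma^{-1}-(\Sigma+A)^{-1})$, as one sees by diagonalizing $\Sigma^{-1/2}A\Sigma^{-1/2}$. Here $A_j(s')\preceq Wt_{j,h}\Lambda_j\preceq\Sigma_j(s')$. Applying the inequality to $\beta_j\Sigma_j$ and using (10), we obtain at each $s_i'$ with $i\in D_j$
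$$\Sigma_j^{-1}A_j\Sigma_j^{-1}\preceq8\big((\beta_j\Sigma_j)^{-1}-(\beta_{j+1}\Sigma_{j+1})^{-1}\big).$$
A point $i\in E_{j_0}$ belongs to consecutive snapshots starting with $D_{j_0+1}$, so its contributions to (12) telescope. Moreover $\beta_{j_0+1}\Sigma_{j_0+1}(s_i')\succeq\Lambda_{j_0}\succeq\Lambda'_{j_0}/2$. Its total contribution is therefore at most $16Z_i$, where
$$Z_i=\omega(z_i,s_i')^2\,u_i\|x_i\|^2_{(\Lambda'_{j_0})^{-1}}\le W^2\kappa\le1.$$
Reveal the pilot coin and $z_i$ before $s_i'$. By Lemma 1(a), the conditional mean of $Z_i$ is at most $8u_i\|x_i\|^2_{\Lambda_{j_0}^{-1}}$. Lemma 8 and (11) give $\sum_iZ_i\le17d\iota$. Summing (12) over phases completes the proof. ∎

**Lemma 7 (Gap of one episode).** *Suppose the conclusions of Lemmas 1, 5 and 6 hold. If episode $n$ is played at level $\ell\ge1$ with policy $\pi$, then*
$$\mathrm{Gap}_{w_n}(\pi)\le2\,\mathbb E^\pi\sum_h\chi(z_h)+\frac{10H}N,$$
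*where $\chi=\min\{12H,\ 24\bar b+18\bar b^2/(p\tau)\}$ and $\bar b=2\sigma\sqrt{\iota Lv_{D(n)}}$.*

*Proof.* *Optimism and pessimism.* Consider any level reached by this episode. Let $V^e$ be the optimal value function when that level's exploration reward is added to $r$. Since $H\tau=1/(2d)$, we have $U_h\le V_h^*\le V_h^e\le\bar U_h$.

We claim that at $s\notin\mathcal B_{n,h}$, the quantity projected in (3) is at least $V_h^e(s)$ for $V^+$, and at most $V_h^*(s)$ for $V^-$. The projections preserve both inequalities. Suppose they hold at step $h+1$. Since all values lie in $[0,3H]$, Lemma 5(a) gives
$$PV_{h+1}^+\ge PV^e_{h+1}-1/N,\qquad PV^-_{h+1}\le PV^*_{h+1}+1/N.$$
Lemma 5(b) then proves the claim at step $h$. In particular, at these states the projection can only lower $V^+$ and only raise $V^-$.

If $\ell\ge2$, the episode passed level $\ell-1$, so there $V_1^+(s_1)\le V_1^*(s_1)+2^{1-\ell}$. Optimism at that level gives
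$$\mathbb E^\pi\sum_he_{\ell-1}(z_h)\le\mathrm{Gap}_{w_n}(\pi)+2^{1-\ell}.\tag{13}$$
With the conventions $b_0=\infty$ and $e_0=\tau$, this holds for $\ell=1$ too.

*Residuals.* At level $\ell$, put
$$R^+=V_h^+(s)-\mathcal TV^+_{h+1}(z),\qquad R^-=\mathcal TV^-_{h+1}(z)-V_h^-(s).$$
Both are at most $4H$. Let $b_*=\min\{b_\ell/\sqrt p,\,b_{\ell-1}\}$. At a non-exceptional state and the action chosen by $\pi$,
$$R^+\le e_\ell+2b_*+1/N,\qquad R^-\le2b_*+1/N.$$
Furthermore,
$$b_*\le\frac{e_{\ell-1}}{12}+\frac{3b_\ell^2}{p\tau}.$$
This is immediate if $12b_{\ell-1}\le\tau$. Otherwise $e_{\ell-1}=\tau$, and it follows from the AM–GM inequality. Thus, along trajectories of $\pi$,
$$2R^++R^-\le\tfrac12e_{\ell-1}+\chi+3/N+12H\,\mathbf 1\{s\in\mathcal B_{n,h}\}.$$

*Conclusion.* Evaluate all values at $s_1$. The expected sums of $R^+$ and $R^-$ equal $V_1^+-V_1^\pi$ and $V_1^\pi-V_1^-$. Using $V_1^+\ge V_1^*$ and (13),
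$$\mathrm{Gap}_{w_n}(\pi)+(V_1^+-V_1^-)\le\mathbb E^\pi\sum_h(2R^++R^-)\le\tfrac12\mathrm{Gap}_{w_n}(\pi)+2^{-\ell}+\mathbb E^\pi\sum_h\chi+\frac{4H}N.$$
By the choice of level, either $V_1^+-V_1^->2^{-\ell}$, or $2^{-\ell}\le1/N$ and $V_1^+-V_1^-\ge0$. In both cases the lemma follows. ∎

### A.2 Proof of Theorem 1

Work on the events of Lemmas 1, 5 and 6. Fix a level $\ell\ge1$, and let $\sum'$ denote summation over all steps of its pooled episodes. Each episode of the level is pooled with probability $1/2$, independently of its trajectory. Lemmas 8 and 1(b) give, for all levels and outside an event of probability $\delta/8$,
$$\sum_{n\text{ at level }\ell}\mathbb E^{\pi^n}\sum_h\chi\le4{\sum}'\chi+48H^2\iota,\qquad{\sum}'\sigma^2\le CNH^{5/2}+HG\iota.$$

By Lemma 6, at most $2dH\iota/\kappa$ terms of $\sum'$ have weight less than one. Over the remaining terms, the sum of $v_{D(n)}$ is at most $CdH\iota$. Cauchy–Schwarz gives
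$${\sum}'\chi\le C\sqrt{\iota L\cdot dH\iota\cdot(NH^{5/2}+HG\iota)}+\frac{C\iota LG\cdot dH\iota}{p\tau}+\frac{24dH^2\iota}\kappa.$$
The parameters satisfy $1/p\le Cd^3H^{3/2}\iota$ and $1/\kappa\le Cd^{12}H^{7/2}L\iota^2$. Hence
$${\sum}'\chi\le C\iota\sqrt{dLH^{7/2}N}+Cd^{13}H^{11/2}L\iota^3.$$

Now apply Lemma 7 and sum over the $\ell_{\max}\le\iota$ levels. Level 0 contributes at most $Cd^{11}H^5\iota^3$, and the action reduction at most $H^2\sqrt d$. After that reduction $L\le2d_K\iota$, which yields the stated regret bound.

For i.i.d. contexts, apply this bound conditionally on the context sequence. The variables $\mathbb E_{w\sim q}\mathrm{Gap}_w(\pi_w^n)-\mathrm{Gap}_{w_n}(\pi^n_{w_n})$ are martingale differences bounded by $H$. By Azuma's inequality their sum is at most $H\sqrt{2N\iota}$, except with probability $e^{-\iota}\le\delta/8$. Dividing by $N$ and solving for $N$ gives the remaining claims. ∎

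## B Proof of Theorem 2

Take $C$ large enough that $d\ge9$ and $k+2\le d/2$. We have $b\ge d_K/3$ and $d/4\le bM\le d/2$. The assumption on $N$ gives $b\Delta\le1/(8H)$.

**The instances belong to Model I.** From an alive state in context $(t,i)$, the probabilities (4) satisfy
$$\frac1{8H}\le P_h(t)\le\frac3{8H},\qquad P_h(j)\ge\frac1{16m}\ \ (j\in[m]\setminus\{t\}),\qquad P_h(0)\ge\frac12.\tag{14}$$
The last bound holds because $\sum_{j\in[m]}P_h(j)\le3m/(8H)+1/4\le1/2$.

We use coordinates in $\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^{Mb}$, padded with zeros to dimension $d$. Dead states have feature $(1,0,0,0)$. Alive states have feature
$$\phi=\tfrac1{\sqrt3}\big(0,\ 1,\ v_t,\ \mathbf e_i\otimes a/\sqrt b\big),$$
where $\mathbf e_i$ is a standard basis vector. Set $\mu_h(\bot)=(1,0,0,0)$ and, for $j\in[m]$,
$$\mu_h(j)=\sqrt3\Big(0,\ \frac1{4H}+\frac1{8m},\ -\frac{v_j}{8m},\ -\sqrt b\,\Delta\,(\theta_{h,j,i})_{i\in[M]}\Big).$$
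Finally, let $\mu_h(0)=\sqrt3(0,1,0,0)-\sum_{j\in[m]}\mu_h(j)$. These choices reproduce (4), and $\|\phi\|=1$. For $f:\mathcal S\to[0,1]$,
$$\Big\|\sum_sf(s)\mu_h(s)\Big\|\le2+\sum_{j\in[m]}\|\mu_h(j)\|\le2+\sqrt3\Big(\frac38+\frac{\sqrt d}{16}\Big)\le\sqrt d.$$
For the rewards, take $\psi=\mathbf 1\{\text{alive}\}\mathbf e_1$ and $\eta_h=\mathbf e_1$. There are $2^{mMb}\le2^{d\sqrt H}$ possible values of $\mu_h$.

**The gap counts wrong signs.** All alive states have the same optimal value $V_h^*$. By (14), every policy stays alive for the whole episode with probability at least $1/2$. Likewise $(H-h)/2\le V_{h+1}^*\le H-h$. In context $(t,i)$ the optimal action is $\theta_{h,t,i}$, and each wrong coordinate costs $2\Delta V^*_{h+1}$. The performance difference identity gives
$$\mathrm{Gap}_{(t,i)}(\pi)=2\Delta\sum_hV^*_{h+1}\sum_{l=1}^b\Pr\nolimits^\pi\big(s_h\text{ alive},\ a_{h,l}\ne\theta_{h,t,i,l}\big).\tag{15}$$
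In particular, the gap never exceeds $b\Delta H^2$.

**Each sign is hard to learn.** Let $\theta$ and $\theta'$ differ only in coordinate $(h,t,i,l)$. Their kernels differ only at step $h$, in contexts $(t',i)$, and at the next states $t$ and $0$, each by $2\Delta$. The type $t'$ equals $t$ with probability $1/m$. By the chain rule, the inequality $\mathrm{KL}\le\chi^2$, and (14), the divergence between the laws of the training data is at most
$$\frac{4N\Delta^2}M\Big(\frac{8H}m+16m+2\Big)\le\frac{132N\Delta^2\sqrt H}M<\frac18.$$
Append a test episode of $\hat\pi$ in context $(t,i)$, stopped when $a_h$ is chosen. This does not increase the divergence, since the kernels before step $h$ agree. By Pinsker's inequality, the two joint laws are within $1/4$ in total variation.

The error events in (15) for $\theta$ and $\theta'$ partition the event that $s_h$ is alive. Their probabilities under the respective laws therefore sum to at least $1/2-1/4$. For uniformly random $\theta$, each error probability is thus at least $1/8$ on average. By (15),
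$$\mathbb E\,\mathbb E_{w\sim q}\mathrm{Gap}_w(\hat\pi_w)\ge\frac{b\Delta H(H-1)}{16}\ge\frac{b\Delta H^2}{32}.$$
Some fixed $\theta$ satisfies this bound. Since the gap is at most $b\Delta H^2$, it is at least $b\Delta H^2/64$ with probability at least $1/64$. Finally, $b\Delta H^2\ge\frac1{66}\sqrt{d\,b\,H^{7/2}/N}$. ∎

## C Proof of Proposition 1

In episode $n$, use all earlier data. Let $\Lambda_h=I+\sum_ix_ix_i^\top$ and $\hat\theta_h(f)=\Lambda_h^{-1}\sum_ix_i(r_i+f(s_i'))$. For vectors with $\|\theta_h\|\le H\sqrt d$, put $f_h(s)=\max_a[\langle x,\theta_h\rangle]_0^H$ in context $w_n$, and $f_{H+1}=0$. Maximize $f_1(s_1)$ subject to
$$\|\theta_h-\hat\theta_h(f_{h+1})\|_{\Lambda_h}\le H\sqrt d\,\iota\qquad\text{for all }h,$$
and act greedily. If the program is infeasible, act arbitrarily.

For fixed $n,h$, the functions $f_{h+1}/H$ have a $1/N$-net of size $e^{d\iota}$. By Lemma 9, with probability at least $1-\delta/2$, all of them satisfy
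$$\Big\|\hat\theta_h(f_{h+1})-\eta_h-\int f_{h+1}\,d\mu_h\Big\|_{\Lambda_h}\le H\sqrt d\,\iota.$$
The parameters of $Q^*$ are then feasible, so $f_1(s_1)\ge V_1^*(s_1)$. Consequently,
$$\mathrm{Gap}_{w_n}(\pi)\le\mathbb E^\pi\sum_h\big(f_h(s_h)-\mathcal Tf_{h+1}(z_h)\big)\le\mathbb E^\pi\sum_h\min\big\{H,\ 2H\sqrt d\,\iota\|x(z_h)\|_{\Lambda_h^{-1}}\big\}.$$
Summing with Lemmas 8 and 9 gives the result. ∎

## D Auxiliary Lemmas

**Lemma 8 (Scalar concentration).** *Let $X_1,\dots,X_T\in[0,F]$ be adapted, with conditional means $\bar X_t$. With probability at least $1-2e^{-y}$,*
$$\sum_tX_t\le2\sum_t\bar X_t+Fy,\qquad\sum_t\bar X_t\le2\sum_tX_t+2Fy.$$
*If instead the $X_t$ are independent and $|X_t|\le F$, then with probability at least $1-4e^{-y}$,*
$$\Big|\sum_t(X_t-\mathbb EX_t)\Big|\le C\Big(\sqrt{y\textstyle\sum_tX_t^2}+Fy\Big).$$

*Proof.* For $X\in[0,1]$, convexity gives $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Markov's inequality for the resulting supermartingales proves the first claim. For the second, use Bernstein's inequality and bound $\sum_t\mathbb EX_t^2$ by the first claim. ∎

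**Lemma 9 (Jin et al., 2020, Lemma D.4; Abbasi-Yadkori et al., 2011, Lemma 11).** *Let $x_t$ be predictable vectors in the unit ball of $\mathbb R^d$, let $s_t'$ be adapted, and put $\Lambda_t=I+\sum_{i\le t}x_ix_i^\top$. Let $\mathcal G$ be a fixed class of $[0,1]$-valued functions with a $1/N$-net of size $\mathcal N$ in the supremum norm. With probability at least $1-e^{-y}$, for all $t\le N$ and $f\in\mathcal G$,*
$$\Big\|\sum_{i\le t}x_i\big(f(s_i')-\mathbb E[f(s_i')\mid\text{past}]\big)\Big\|^2_{\Lambda_t^{-1}}\le2d\log(1+N)+4(y+\log\mathcal N)+8.$$
*Moreover, $\sum_{t\le N}\|x_t\|^2_{\Lambda_{t-1}^{-1}}\le2d\log(1+N)$ always holds.*

**Lemma 10 (Matrix Bernstein inequality; Tropp, 2012).** *Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le R$. For $0<\gamma\le1$,*
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>\gamma\Big)\le2d\,e^{-\gamma^2/(3R)}.$$

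**Lemma 11 (A dominating measure).** *For each $h$ there is a probability measure $\nu_{h+1}$ such that $P_h(\cdot\mid s,a,w)\le2d\,\nu_{h+1}$ for all $s,a,w$.*

*Proof.* We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the step-$h$ features, choose a basis of their span whose absolute determinant is at least half the supremum. By Cramer's rule, every feature has coefficients of absolute value at most 2 in this basis. By linearity, every transition distribution is the same combination of those of the basis elements. Let $\nu_{h+1}$ be the average of these at most $d$ distributions. ∎
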